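\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\HCurl}{H(\mathbf{curl})}
\newcommand{\CURL}{\mathbf{curl}\,}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title[A robust V--cycle for 3D $\HCurl$ problems]{A multigrid V--cycle for 3D $\HCurl$ problems that is robust to coefficient jumps, grid-aligned anisotropy and mesh grading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a semicoarsening V--cycle for the lowest order hexahedral N\'ed\'elec element whose contraction number is bounded by an absolute constant less than one in the following setting. The domain is any union of cells of a rectangular grid, both coefficients are arbitrary positive diagonal tensors on each cell, and the fine mesh is any tensor product refinement of the grid. The coarse meshes do not depend on the coefficients; they stay geometrically graded toward the interfaces. For a fixed initial grid the cost is linear, provided that its edges are divided into comparable numbers $n$ of intervals and the end intervals are not shorter than a fixed power of $1/n$. On a suitable hexahedral mesh of a general polyhedron, the cycle is a uniform preconditioner for scalar coefficients with arbitrary jumps, for elements of any degree. We also show that with standard coarse meshes and additive patch smoothers, one planar interface across which both coefficients jump can raise the contraction number to $1-O(h)$.
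\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain and let $\Gamma_D$ be a possibly empty part of its boundary. We study the problem
\begin{equation}\label{eq:model}
\begin{aligned}
\CURL(\alpha\,\CURL\bu)+\beta\bu&=\bm f&&\text{in }\Omega,\\
\bn\times\bu&=0&&\text{on }\Gamma_D,\\
\bn\times(\alpha\,\CURL\bu)&=0&&\text{on }\partial\Omega\setminus\Gamma_D,
\end{aligned}
\end{equation}
where $\alpha$ and $\beta$ take values in the symmetric positive definite matrices. Its weak form involves the inner product
\[
a(\bv,\bw)=\int_\Omega\alpha\,\CURL\bv\cdot\CURL\bw+\beta\bv\cdot\bw\,d\bm x,
\]
whose norm is written $\|\cdot\|_a$.

An implicit time step for Maxwell's equations leads to \eqref{eq:model}. There $\alpha$ is a multiple of the inverse permeability and $\beta$ combines permittivity and conductivity. Between iron and air, the two coefficients jump by orders of magnitude in opposite directions. Laminated cores and layered rock are strongly anisotropic. Reentrant edges and skin layers call for graded meshes with very flat elements. A solver should be insensitive to all of these at once.

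For constant coefficients and shape regular meshes, uniform multigrid convergence goes back to Hiptmair \cite{H99} and to Arnold, Falk and Winther \cite{AFW}. Hiptmair and Zheng \cite{HZ} treat Lipschitz polyhedra and point out that the theory is not robust to large variations of $\alpha$ and $\beta$. Oh \cite{Oh1} proposed substructuring smoothers for hexahedral meshes, studied them on a box with constant coefficients, and named nonconvex domains and coefficient jumps as the remaining challenges; experiments for both are in \cite{Oh2}.

Estimates that take jumps into account are known for substructuring methods \cite{T06,DW} and for the auxiliary space preconditioner of \cite{HX}; see \cite{XZhu,Hu}. They concern scalar coefficients and shape regular meshes, and they contain logarithmic factors or restrictions on the coefficients. The robust multilevel iteration of \cite{Tomar} covers $\HCurl$ in two dimensions, and the two-level method of \cite{BDNT} gains robustness from local eigenproblems. For anisotropic scalar problems, tensor product methods are analyzed in \cite{GO,BH}. B\"orm \cite{B01} proves robustness for a two-dimensional Maxwell problem on a product domain, with coefficients that depend on one coordinate.

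In this paper we give one V--cycle that handles nonconvexity, jumps, anisotropy and grading together. Suppose that the initial mesh $\cT_0$ consists of cells of a rectangular grid, that $\alpha$ and $\beta$ are constant diagonal matrices on each cell, and that the fine mesh is any tensor product refinement of $\cT_0$. We prove that one smoothing step gives
\[
\|E\|_a\le\delta<1\qquad\text{with an absolute constant }\delta,
\]
where $E$ is the error propagation operator (Theorem~\ref{thm:main}). Thus $\delta$ does not depend on the six coefficient values in each cell, on the shape or topology of $\Omega$, on $\Gamma_D$, on the number of cells, or on the sizes and aspect ratios of the elements. We know of no earlier bound of this kind for a V--cycle in $\HCurl$, even for scalar coefficients and uniform meshes.

The work per cycle is linear, apart from direct solves on meshes with logarithmically many intervals per edge of $\cT_0$. For fixed $\cT_0$, comparable subdivisions of its edges and at most algebraic grading, these solves are negligible (Theorem~\ref{thm:cost}). Corollary~\ref{cor:general} gives a preconditioner for general polyhedra and for elements of any degree.

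Standard coarse meshes do not allow such a result: Proposition~\ref{prop:fail} shows that the V--cycles of \cite{Oh1} can deteriorate like $1-O(h)$ when both coefficients jump across a single plane. The slow errors live in one layer of fine elements along the interface. Our coarse meshes keep this layer, together with one layer for each larger scale. This allows us to build interpolation operators that commute with the curl, are stable in $L^2$ on every cell, and leave unchanged the traces on the faces transversal to the direction of coarsening. Since they act cell by cell and component by component, the coefficients drop out of all estimates. The main work is to construct them on an arbitrary partition of an interval.

Several ingredients are borrowed. The nesting of plane and line solves follows Schaffer \cite{Sch}. Smoothing near single bisections is taken from local multigrid \cite{XCN}, the nodal functionals are of Scott--Zhang type \cite{SZ}, and the last step of the proof is the subspace correction argument of \cite{BPWX,XZ}. For scalar diffusion, Scheichl, Vassilevski and Zikatanov \cite{SVZ} refine coarse meshes near cross points of the coefficient, where standard hierarchies are known to fail \cite{Osw}.

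Section~\ref{sec:fem} describes the discretization and Section~\ref{sec:mg} the algorithm. Convergence and cost are analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:ext} contains the extensions and the counterexample, and Section~\ref{sec:concl} some closing remarks.

\section{Finite element discretization}\label{sec:fem}
Let $\cT_0$ be a conforming mesh of $\Omega$ by hexahedra $T=F_T([0,1]^3)$, where each $F_T$ is a trilinear diffeomorphism, and let $\Gamma_D$ be a union of boundary faces. Call two edges of an element parallel if they are the images of parallel edges of the cube. This generates an equivalence relation on the edges of $\cT_0$, whose equivalence classes we simply call \emph{classes}. The elements that have an edge in a class $S$ form the \emph{sheet} of $S$. We assume the following throughout.

\begin{itemize}
\item[(A1)] The edges of $\cT_0$ are oriented, and each $F_T$ maps the positive coordinate directions to these orientations. The classes carry colors $1,\dots,\chi$, and the three edge directions of every element have three different colors.
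\end{itemize}

For cells of a rectangular grid, (A1) holds with $\chi=3$. Every polyhedron has such a mesh with $\chi=4$; see Section~\ref{sec:ext}.

For a partition $X$ of $[0,1]$, let $V^0(X)$ be the space of continuous piecewise linear functions and $V^1(X)$ the space of piecewise constants. We assign to each class $S$ an \emph{arbitrary} partition $X^S$. The three partitions that belong to an element $T$ define a tensor product mesh on $T$, and together these form the fine mesh $\cT_h$. Writing $V_i^r$ for the spaces of the $i$-th direction, the lowest order N\'ed\'elec fields on $T$ are those whose pullback $\hat\bv=DF_T^{\,t}\,(\bv\circ F_T)$ belongs to
\[
(V_1^1\otimes V_2^0\otimes V_3^0)\times(V_1^0\otimes V_2^1\otimes V_3^0)\times(V_1^0\otimes V_2^0\otimes V_3^1).
\]
The space $N_h$ consists of such fields whose tangential traces agree on shared faces and edges and vanish on $\Gamma_D$. We seek $\bu_h\in N_h$ with $a(\bu_h,\bv)=(\bm f,\bv)$ for all $\bv\in N_h$.

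The contribution of $T$ to $a(\bv,\bw)$ is $\int_{[0,1]^3}\hat\alpha_T\,\CURL\hat\bv\cdot\CURL\hat\bw+\hat\beta_T\hat\bv\cdot\hat\bw$, where
\[
\hat\alpha_T=|\det DF_T|^{-1}DF_T^{\,t}\,\alpha\,DF_T,\qquad
\hat\beta_T=|\det DF_T|\,DF_T^{-1}\beta\,DF_T^{-t}.
\]
In Sections~\ref{sec:mg} and~\ref{sec:analysis} we also assume:
\begin{itemize}
\item[(A2)] For each $T\in\cT_0$, the matrices $\hat\alpha_T$ and $\hat\beta_T$ are constant and diagonal.
\end{itemize}
This holds if $T$ is a box parallel to the axes on which $\alpha$ and $\beta$ are constant and diagonal.

\section{Multigrid algorithms}\label{sec:mg}
\subsection{Triangulations and grid transfer operators}
We begin with one partition $X$ of $[0,1]$, whose intervals we call \emph{fine}. For a node $x\in X$, let $\mu(x)$ be the length of the longest fine interval with endpoint $x$. Let $J$ be an interval with endpoints in $X$ that is not fine, and let $c_J$ be its midpoint. To \emph{split} $J$ means to cut it into two children at a node $y\in X$ in its interior that maximizes
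\begin{equation}\label{eq:rule}
\mu(y)-|y-c_J|.
\end{equation}

The hierarchy is built in two stages. In the first stage we start from $[0,1]$ and split the intervals that contain $0$ or $1$ until these are fine. The result is the coarsest partition $X_0$. If $X$ is uniform and dyadic with spacing $h$, then
\[
X_0=\{0,\,h,\,2h,\,4h,\,\dots,\,\tfrac12,\,\dots,\,1-4h,\,1-2h,\,1-h,\,1\}.
\]
In the second stage we obtain $X_j$ from $X_{j-1}$ by splitting a longest interval $J_j$ that is not fine. We denote its split point by $y_j$ and its length by $t_j$. This ends with $X_L=X$, and $t_1\ge\dots\ge t_L$.

Now fix a color $c$. We list the second stage steps of all classes of this color, one class after another, and number them $j=1,\dots,L_c$. Let $N_j^c$ be the N\'ed\'elec space on the mesh in which the classes of color $c$ carry the partitions reached after step $j$, and all other classes carry their fine partitions. Then
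\[
N_0^c\subset N_1^c\subset\dots\subset N^c_{L_c}=N_h,
\]
and the grid transfers are the inclusions and their transposes.

\subsection{Smoothers}
Put $\eps=1/32$. For a node $x\in X_j$, let $\sigma_j(x)$ be the length of the longest interval of $X_j$ with endpoint $x$. We call $x$ \emph{resolved} in $X_j$ if $\mu(x)\ge\eps\,\sigma_j(x)$. The nodes $0$ and $1$ are always resolved, a resolved node stays resolved, and all nodes are resolved in $X_L$.

Let $\omega_j$ be the union of $J_j$ and of the neighboring interval of $X_{j-1}$ at each endpoint of $J_j$ that is unresolved in $X_{j-1}$. It consists of at most four intervals of $X_j$.

If step $j$ of color $c$ belongs to the class $S$, its \emph{slab} is the part of the sheet of $S$ on which the coordinate of color $c$ lies in $\omega_j$. We set
\[
Z_0^c=N_0^c,\qquad Z_j^c=\{\bv\in N_j^c:\ \bv=0\text{ outside the slab of step }j\}\quad(j\ge1).
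\]
Smoothing on level $j$ is a correction in $Z_j^c$. It is computed approximately, by a V--cycle in the next color.

\subsection{V--cycle multigrid algorithm}
For $0\le c\le\chi$, a \emph{space of depth $c$} is a space of the form
\[
U=Z^{c+1}_{j_{c+1}}\cap\dots\cap Z^{\chi}_{j_\chi},
\]
with $U=N_h$ for $c=\chi$. Given $g\in U'$ and $\bz_0\in U$, the algorithm in Figure~\ref{fig:mg} approximates the solution $\bz\in U$ of $a(\bz,\cdot)=g$ on $U$. The method is $MG(\chi,N_h,g,\bz_0)$. For $\chi=3$ it is a V--cycle with plane smoothing, in which the plane problems are treated by V--cycles with line smoothing. None of the spaces depends on the coefficients.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
If $c=0$, then $MG(0,U,g,\bz_0)$ is the exact solution.

\smallskip
If $c\ge1$, put $\bz=\bz_0$ and $U_j=U\cap Z_j^c$. For
\[
j=L_c,\dots,1,0,\ 0,1,\dots,L_c
\]
in turn, skipping those with $U_j=\{0\}$, update
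\[
\bz\leftarrow\bz+MG\bigl(c-1,\,U_j,\,(g-a(\bz,\cdot))|_{U_j},\,0\bigr).
\]
Return $\bz$ as $MG(c,U,g,\bz_0)$.
\end{minipage}}
\caption{The nested V--cycle}\label{fig:mg}
\end{figure}

\section{Convergence analysis}\label{sec:analysis}
In this section $C$ denotes absolute constants. Norms and inner products without a subscript are those of $L^2$.

\subsection{Stability estimates}
We first work with a single partition $X$. Let $h_*$ be the smaller of the lengths of its two end intervals. An interval belongs to \emph{generation} $k$ if its length lies in $(2^{-k-1},2^{-k}]$.

\begin{lem}\label{lem:mesh}
\begin{enumerate}
\item[(a)] If $x$ is unresolved in $X_j$, then both intervals of $X_j$ at $x$ have length at least $\eps\,\sigma_j(x)$. In particular, neither is fine.
\item[(b)] Any interval of length $2^{-k}$ contains at most $C$ split points of intervals of generation $k$.
\item[(c)] $X_0$ has at most $C\log(2/h_*)$ intervals.
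\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $J$ is split at $y$. A fine interval containing $c_J$ has an endpoint in the interior of $J$, and \eqref{eq:rule} is nonnegative there. Maximality and the triangle inequality therefore give
\begin{equation}\label{eq:max}
|y-c_J|\le\mu(y),\qquad \mu(z)\le\mu(y)+|z-y|\quad\text{for all nodes $z$ interior to $J$}.
\end{equation}
We claim that for each child $K$ of $J$ and each endpoint $x\notin\{0,1\}$ of $K$,
\begin{equation}\label{eq:key}
|J|\le2\mu(x)+4|K|.
\end{equation}
Indeed, \eqref{eq:max} gives $|J|\le2\mu(y)+2|K|$, which settles the case $x=y$. Otherwise $x$ is the split point of an ancestor of $J$. Applying \eqref{eq:max} to that ancestor gives $\mu(y)\le\mu(x)+|K|$, and \eqref{eq:key} follows.

(a) Write $\sigma=\sigma_j(x)$, so that $\mu(x)<\eps\sigma$, and let $K$ be the shorter interval at $x$. The longer one is not fine, because $\sigma>\mu(x)$. If $K$ was created in a step $i$ with $1\le i\le j$, its parent has length $t_i\ge t_j\ge\sigma$. Then \eqref{eq:key} gives $|K|\ge\frac14(1-2\eps)\sigma\geq\eps\sigma$.

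Otherwise $K$ is an interval of $X_0$. Then $x$ is the split point of an interval $J$ of the first stage, and $|J|\ge\sigma$. A grandchild of $J$ with endpoint $x$ contains neither $0$ nor $1$ and is not split in the first stage. So $K$ is a child or a grandchild of $J$. Using \eqref{eq:key} at most twice, we find
\[
|K|\ge\tfrac14\bigl(\tfrac14(1-2\eps)-2\eps\bigr)\sigma=\tfrac{11}{256}\,\sigma>\eps\sigma .
\]
In both cases $|K|>\mu(x)$, so $K$ is not fine.

(b) Let $J$ be of generation $k$, with split point $y$. If $\mu(y)\ge|J|/4$, then $y$ is an endpoint of a fine interval longer than $2^{-k-3}$. Only boundedly many such intervals meet an interval of length $2^{-k}$. If $\mu(y)<|J|/4$, then by \eqref{eq:max} the distance from $y$ to all earlier nodes exceeds $2^{-k-3}$. The split points of this second kind are therefore $2^{-k-3}$ apart.

(c) The intervals split in the first stage contain $0$ or $1$ and are longer than $h_*$. By (b), each generation has at most $C$ of them.
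\end{proof}

By Lemma~\ref{lem:mesh}(a), the neighbors added to $J_j$ are not fine and are comparable to $J_j$. Hence $\omega_j\subset(0,1)$ and
\begin{equation}\label{eq:omega}
\eps\,t_j\le|K|\le t_j\qquad\text{for every interval $K\subset\omega_j$ of $X_{j-1}$}.
\end{equation}

A \emph{$j$-atom} is a function on $\mathbb R$ that is supported in $B_j=(y_j-4t_j,\,y_j+4t_j)$, has integral zero, and has total variation at most one. The next lemma is an almost orthogonality estimate of a type familiar from wavelet theory.

\begin{lem}\label{lem:bessel}
If $g_j$ is a $j$-atom for $j=1,\dots,L$, then
\[
\sum_{j=1}^L t_j^{-1}(f,g_j)^2\le C\|f\|^2\qquad\forall f\in L^2(\mathbb R).
\]
\end{lem}

\begin{proof}
Since $g_j$ has integral zero and $\|g_j\|_{L^1}\le8t_j$,
\[
G_{ij}:=(t_it_j)^{-1/2}|(g_i,g_j)|\le8\,(t_j/t_i)^{1/2}\operatorname{Var}_{B_j}(g_i).
\]
Let $\mathcal G_k$ be the set of $j$ for which $J_j$ is of generation $k$, and let $k\le l$. By Lemma~\ref{lem:mesh}(b), the intervals $B_j$ with $j\in\mathcal G_l$ have bounded overlap. Hence
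\[
\sum_{j\in\mathcal G_l}G_{ij}\le C\,2^{-(l-k)/2}\qquad(i\in\mathcal G_k).
\]
For fixed $j\in\mathcal G_l$, at most $C$ of the intervals $B_i$ with $i\in\mathcal G_k$ meet $B_j$. So the same bound holds for $\sum_{i\in\mathcal G_k}G_{ij}$. Thus the symmetric matrix $G$ has bounded row sums. The Gram matrix of the functions $t_j^{-1/2}g_j$ therefore has bounded norm, which is the assertion.
\end{proof}

We now define the interpolation operators. For an interval $W$ with endpoint $x$, let $\lambda_{W,x}u$ be the value at $x$ of the $L^2(W)$ projection of $u$ onto linear polynomials. With $\tau=|s-x|/|W|$,
\begin{equation}\label{eq:lambda}
\lambda_{W,x}u=\frac1{|W|}\int_W(4-6\tau)\,u\,ds
=u(x)\pm\int_W(1-\tau)(1-3\tau)\,u'\,ds .
\end{equation}
Define $\pi_j^0:V^0(X)\to V^0(X_j)$ by the nodal values
\[
(\pi_j^0u)(x)=
\begin{cases}
u(x)&\text{if $x$ is resolved in $X_j$},\\
\lambda_{W,x}u\ \text{ with } W=[x,\,x+\eps\sigma_j(x)]&\text{otherwise}.
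\end{cases}
\]
This operator preserves constants and the values at $0$ and $1$, and $\pi_L^0$ is the identity. We define $\pi_j^1:V^1(X)\to V^1(X_j)$ by
\begin{equation}\label{eq:commute}
\pi_j^1u'=(\pi_j^0u)'.
\end{equation}

For $r=0,1$, let $S_j^r$ be the space of functions in $V^r(X_j)$ that vanish outside $\omega_j$, and let $Q_j^r$ be the $L^2$ projection onto it. Among the nodes of $X_{j-1}$, only the unresolved endpoints of $J_j$ can change their value in step $j$. Consequently
\begin{equation}\label{eq:local}
(\pi_j^r-\pi_{j-1}^r)w\in S_j^r\qquad\forall w\in V^r(X).
\end{equation}

\begin{lem}\label{lem:1d}
For $r=0,1$ and all $w\in V^r(X)$,
\[
\|\pi_0^rw\|^2+\sum_{j=1}^L\ \sum_{i=j-1}^{j}\|Q_j^r(w-\pi_i^rw)\|^2\le C\|w\|^2 .
\]
\end{lem}

\begin{proof}
Let $K$ be an interval of $X_i$ and $x$ an endpoint of $K$. There is an interval $W=W(K,x)$, contained in an interval of $X_i$ at $x$, such that
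\begin{equation}\label{eq:P}
(\pi_i^0u)(x)=\lambda_{W,x}u\quad\forall u\in V^0(X),\qquad\eps|K|\le|W|\le|K|.
\end{equation}
For unresolved $x$, this is the interval in the definition of $\pi_i^0$, by Lemma~\ref{lem:mesh}(a). For resolved $x$ we have $\mu(x)\ge\eps|K|$. We then take $W$ of length $\eps|K|$ inside the longest fine interval at $x$, where $u$ is linear.

\emph{The case $r=0$.} Write $u=w$. By \eqref{eq:lambda} and \eqref{eq:P},
\[
\|\pi_0^0u\|_{L^2(K)}^2\le C\sum_{x\in\partial K}\|u\|^2_{L^2(W(K,x))}.
\]
These intervals $W(K,x)$ have bounded overlap, so $\|\pi_0^0u\|\le C\|u\|$.

The space $S_j^0$ is spanned by at most three hat functions $\phi$, and $\|\phi\|^2\ge\eps t_j/3$ by \eqref{eq:omega}. On any partition, the mass matrix dominates half of its diagonal. Hence
\[
\|Q_j^0f\|^2\le Ct_j^{-1}\sum_\phi(f,\phi)^2 .
\]
For $i\in\{j-1,j\}$, formula \eqref{eq:P} shows that
\[
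(u-\pi_i^0u,\phi)=(u,\phi)-\sum_K\sum_{x\in\partial K}\theta_{K,x}\,\lambda_{W(K,x),x}u,\qquad0\le\theta_{K,x}\le|K|,
\]
where $K$ runs over the at most four intervals of $X_i$ in $\omega_j$. By \eqref{eq:lambda}, the right side equals $(u,g)$ with a function $g$ that is independent of $u$ and supported in $B_j$. The kernel of $\lambda_{W,x}$ has total variation $12/|W|$, so $g$ has total variation at most $C$. Taking $u=1$ shows that $\int g=0$. Thus $g/C$ is a $j$-atom, and Lemma~\ref{lem:bessel} bounds the sum over $j$.

\emph{The case $r=1$.} Write $w=u'$ and $\pi_i^0u=I_iu+d_i$, where $I_i$ is nodal interpolation on $X_i$. The function $d_i\in V^0(X_i)$ vanishes at resolved nodes. At an unresolved node, $d_i(x)$ is the last integral in \eqref{eq:lambda}. For each interval $K$ of $X_i$,
\begin{equation}\label{eq:d}
\|d_i'\|^2_{L^2(K)}\le\frac2{|K|}\sum_{x\in\partial K}d_i(x)^2 .
\end{equation}
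Since $d_i(x)^2\le C|K|\,\|w\|^2_{L^2(W(K,x))}$, we get $\|d_0'\|\le C\|w\|$. Moreover, $(I_iu)'$ is the $L^2$ projection of $w$ onto $V^1(X_i)$. It follows that $\|\pi_0^1w\|\le C\|w\|$, and also that
\[
Q_j^1(u-I_ju)'=0,\qquad Q_j^1(u-I_{j-1}u)'=(I_ju-I_{j-1}u)'.
\]
The functions on the far right are mutually orthogonal, and their squared norms add up to at most $\|w\|^2$.

It remains to bound $\sum_j\|d_i'\|^2_{L^2(\omega_j)}$ for $i=j-1$ and $i=j$. Let $x\in\omega_j$ be an unresolved node of $X_i$. Then $x$ is an endpoint of an interval of $X_i$ with length in $[\eps t_j,t_j]$. For $i=j-1$ this is \eqref{eq:omega}. For $i=j$ and $x=y_j$, take the longer child of $J_j$. For $i=j$ and $x\ne y_j$, the node $x$ was already unresolved in $X_{j-1}$, so it is an endpoint of one of the neighbors added to $J_j$.

By Lemma~\ref{lem:mesh}(a), both intervals at $x$ therefore have length at least $\eps^2t_j$, and $\eps\sigma_i(x)\le t_j$. The kernel $(1-\tau)(1-3\tau)$ has integral zero and total variation $8/3$. So $d_i(x)=3(w,g_x)$ with a $j$-atom $g_x$, and \eqref{eq:d} gives
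\[
\|d_i'\|^2_{L^2(\omega_j)}\le Ct_j^{-1}\sum_x(w,g_x)^2
\]
with at most five terms. Lemma~\ref{lem:bessel} completes the proof.
\end{proof}

We return to three dimensions. Fix a color $c$ and a level $0\le j\le L_c$. Suppose that $T\in\cT_0$ has a direction of color $c$, say the first one. Let $\pi^0,\pi^1$ be the operators that the class of this direction has reached after step $j$, acting in the variable $\hat x_1$. On $T$ we define $\Pi_j^c$ by
\[
\widehat{\Pi_j^c\bv}=(\pi^1\hat v_1,\ \pi^0\hat v_2,\ \pi^0\hat v_3).
\]
On elements without a direction of color $c$ we set $\Pi_j^c\bv=\bv$. Let $P_j^c$ be the $a$-orthogonal projection onto $Z_j^c$.

\begin{lem}\label{lem:3d}
The operator $\Pi_j^c$ maps $N_h$ into $N_j^c$, and it maps every space of depth $c$ into itself. For $\bv\in N_h$, put $\bv_0=\Pi_0^c\bv$ and $\bv_j=(\Pi_j^c-\Pi_{j-1}^c)\bv$ for $j\ge1$. Then $\bv_j\in Z_j^c$, $\bv=\sum_j\bv_j$, and
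\begin{equation}\label{eq:stable}
\sum_{j=0}^{L_c}\|\bv_j\|_a^2\le C_\dag\|\bv\|_a^2,\qquad
\sum_{j=0}^{L_c}\|P_j^c(\bv-\Pi_j^c\bv)\|_a^2\le C_\dag\|\bv\|_a^2,
\end{equation}
where $C_\dag\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
Let $G$ be a face or an edge of $\cT_0$. If $G$ contains no edge of color $c$, then $\Pi_j^c$ does not change the tangential trace on $G$, because $\pi^0$ preserves the values at $0$ and $1$. If $G$ contains an edge of color $c$, then all elements that contain $G$ lie in the sheet of its class. By (A1), they all apply the same operator to the tangential trace on $G$. Thus $\Pi_j^c\bv$ is conforming and satisfies the boundary condition, so it lies in $N_j^c$. By \eqref{eq:local}, $\bv_j\in Z_j^c$. The sum of the $\bv_j$ is $\bv$ because $\Pi^c_{L_c}$ is the identity.

Let $d\ne c$. On a given element, membership in $Z_i^d$ either imposes nothing, or requires the field to vanish, or restricts how its components depend on the variable of color $d$. The operator $\Pi_j^c$ acts on each component in a different variable. It therefore preserves $Z_i^d$, and hence every space of depth $c$.

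Let $D_1\bv,\dots,D_6\bv$ be the components of $\hat\bv$ and $\CURL\hat\bv$ on $T$. By (A2),
\[
\|\bv\|_a^2=\sum_{T\in\cT_0}\sum_{\nu=1}^6\kappa_{T,\nu}\|D_\nu\bv\|^2_{L^2([0,1]^3)},\qquad\kappa_{T,\nu}>0 .
\]
Suppose again that the first direction of $T$ has color $c$. As functions of $\hat x_1$, the components $\hat v_2$, $\hat v_3$, $(\CURL\hat\bv)_1$ lie in $V^0$, and $\hat v_1$, $(\CURL\hat\bv)_2$, $(\CURL\hat\bv)_3$ lie in $V^1$. Let $r=r(\nu)\in\{0,1\}$ be the corresponding index. Then \eqref{eq:commute} gives
\[
D_\nu\Pi_j^c\bv=\pi^{r}D_\nu\bv,\qquad\nu=1,\dots,6 .
\]
We apply Lemma~\ref{lem:1d} to $D_\nu\bv$ in the variable $\hat x_1$ and integrate over the other two variables. By \eqref{eq:local},
\[
(\pi_j^r-\pi_{j-1}^r)w=Q_j^r(w-\pi_{j-1}^rw)-Q_j^r(w-\pi_j^rw).
\]
Multiplying by $\kappa_{T,\nu}$ and summing, we obtain the first estimate in \eqref{eq:stable}.

The term $j=0$ in the second estimate is at most $\|\bv-\bv_0\|_a^2\le C\|\bv\|_a^2$. If $j\ge1$ and $\bz\in Z_j^c$, then $D_\nu\bz=Q_j^rD_\nu\bz$ on the sheet of step $j$, and $\bz=0$ elsewhere. The Cauchy--Schwarz inequality gives
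\[
\|P_j^c(\bv-\Pi_j^c\bv)\|_a^2\le\sum_T\sum_{\nu=1}^6\kappa_{T,\nu}\,\|Q_j^r(D_\nu\bv-\pi_j^rD_\nu\bv)\|^2_{L^2([0,1]^3)},
\]
where $T$ runs over that sheet. Each element lies in at most one sheet of color $c$, so Lemma~\ref{lem:1d} bounds the sum over $j$.
\end{proof}

\subsection{Convergence analysis of the V--cycle multigrid algorithm}
For a space $U$ of depth $c$, let $E_{c,U}:U\to U$ be the error propagation operator of $MG(c,U,\cdot,\cdot)$, and let $E=E_{\chi,N_h}$. Adjoints and operator inequalities refer to $a(\cdot,\cdot)$.

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let the partitions $X^S$ be arbitrary. Then $E$ is symmetric positive semidefinite, and
\[
\|E\bv\|_a\le\bigl(1-K_\dag^{-\chi}\bigr)\|\bv\|_a\qquad\forall\,\bv\in N_h,
\]
where $K_\dag=4C_\dag$ is an absolute constant.
\end{thm}

\begin{proof}
We show by induction on $c$ that $E_{c,U}$ is symmetric and that
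\[
0\le E_{c,U}\le(1-K_\dag^{-c})I
\]
for every space $U$ of depth $c$. For $c=0$ we have $E_{0,U}=0$.

Let $c\ge1$, $L=L_c$ and $\gamma=K_\dag^{-(c-1)}$. The spaces $U_j=U\cap Z_j^c$ have depth $c-1$. Let $P_j$ be the $a$-orthogonal projection of $U$ onto $U_j$, and put $T_j=(I-E_{c-1,U_j})P_j$. By the induction hypothesis, $T_j$ is symmetric and
\begin{equation}\label{eq:T}
\gamma P_j\le T_j\le P_j .
\end{equation}
The algorithm gives $E_{c,U}=FF^*$ with $F=(I-T_L)\cdots(I-T_0)$. So $E_{c,U}$ is symmetric positive semidefinite, with norm $\|F\|_a^2$.

Given $\bv\in U$, put $\be_0=\bv$ and $\be_{j+1}=(I-T_j)\be_j$. Since $\|T_j\be_j\|_a^2\le a(T_j\be_j,\be_j)$, we have
\begin{equation}\label{eq:D}
\Delta:=\sum_{j=0}^La(T_j\be_j,\be_j)\le\|\bv\|_a^2-\|F\bv\|_a^2 .
\end{equation}
Lemma~\ref{lem:3d} gives $\bv=\sum_j\bv_j$ with $\bv_j\in U_j$. We also have $\bv=\be_j+\sum_{i<j}T_i\be_i$ for each $j$, and $\sum_{j>i}\bv_j=\bv-\Pi_i^c\bv$. Therefore
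\[
\|\bv\|_a^2=\sum_{j=0}^La(P_j\be_j,\bv_j)+\sum_{i=0}^La\bigl(T_i\be_i,\,P_i^c(\bv-\Pi_i^c\bv)\bigr),
\]
where we used $T_i\be_i\in Z_i^c$. By \eqref{eq:T}, $\sum_j\|P_j\be_j\|_a^2\le\Delta/\gamma$ and $\sum_i\|T_i\be_i\|_a^2\le\Delta$. The Cauchy--Schwarz inequality and \eqref{eq:stable} now yield
\[
\|\bv\|_a^2\le(\gamma^{-1/2}+1)\,(C_\dag\Delta)^{1/2}\|\bv\|_a .
\]
Hence $\Delta\ge\gamma\|\bv\|_a^2/(4C_\dag)=K_\dag^{-c}\|\bv\|_a^2$, and \eqref{eq:D} gives $\|F\|_a^2\le1-K_\dag^{-c}$.
\end{proof}

\subsection{Computational cost}
Let $M$ and $n_h$ be the numbers of elements of $\cT_0$ and $\cT_h$. Let $n$ and $\ell$ be the largest numbers of intervals in the partitions $X^S$ and $X_0^S$, respectively. From now on, $h_*$ is the length of the shortest end interval of any $X^S$. Lemma~\ref{lem:mesh}(c) gives $\ell\le C\log(2/h_*)$.

\begin{thm}\label{thm:cost}
One cycle takes at most $C\,8^\chi n_h$ operations, apart from the exact solution of one system with $O(M\ell^3)$ unknowns and of $O(Mn)$ systems with $O(M\ell^2)$ unknowns each. Each of these systems is solved at most $2^\chi$ times.

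Suppose that $\cT_0$ is fixed, that every $X^S$ has at least $c_0n$ intervals, and that $h_*\ge n^{-q}$, with fixed $c_0,q>0$. Then the total cost, including the setup, is $O(n_h)$.
\end{thm}

\begin{proof}
Each space $U$ in the recursion is a N\'ed\'elec space on a mesh that is a tensor product within each element of $\cT_0$. Let $|U|$ be the number of cells of this mesh. A partition with $n'$ intervals, whose coarsest level has $\ell'$ intervals, produces $n'-\ell'$ slabs of at most four layers. Hence $\sum_j|U_j|\le4|U|$.

We implement the loop in Figure~\ref{fig:mg} as in local multigrid. On the way down, the residual is stored in the basis of the current level. The correction in $U_j$ changes only entries that belong to the closed slab, and so does the restriction to level $j-1$. On the way up, the prolongation and the residual on the slab are local in the same sense. Each cell matrix is computed from one-dimensional matrices in $O(1)$ operations. Without the recursive calls, the loop thus costs $O(|U|)$. Every $U_j$ is visited twice, so the recursion costs at most $C\,8^\chi n_h$ apart from the exact solves.

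Consider a nontrivial space $Z^1_{j_1}\cap\dots\cap Z^\chi_{j_\chi}$ of depth zero, and let $s$ be the number of its nonzero indices. It lives on the elements common to $s$ sheets, so $s\le3$, and it has at most $4^s\ell^{3-s}$ cells in each of these elements. For $s=3$ the problem splits into independent problems of bounded size. For $s=2$ it splits into open or closed chains of elements with cross sections of bounded size. These give matrices of bounded bandwidth, which are factored and solved at linear cost. The cases $s=0$ and $s=1$ are the systems listed in the theorem.

For fixed $\cT_0$, dense Cholesky factorization of the latter systems costs $O(\ell^9+n\ell^6)$, and the one-dimensional hierarchies are built in $O(n^2)$ operations. Under the last hypotheses, $\ell=O(\log n)$ and $n_h\ge(c_0n)^3$.
\end{proof}

\section{Extensions and a counterexample}\label{sec:ext}
\subsection{General polyhedra and higher order elements}
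Take any conforming tetrahedral mesh of $\Omega$ that resolves $\Gamma_D$ and the material interfaces. Subdivide it barycentrically, and color each vertex by the dimension of the simplex of which it is the barycenter. Every new tetrahedron then has four different colors. Cut each one into four hexahedra in the usual way.

An edge of the resulting mesh joins the barycenter of a simplex $\Sigma$ to the barycenter of a simplex $\Sigma\cup\{z\}$ with one more vertex. We orient it in this direction and give it the color of $z$. Parallel edges add the same vertex $z$, and the three directions of a hexahedron add three different vertices of one tetrahedron. So (A1) holds with $\chi=4$.

On such a mesh (A2) fails in general. We replace it by the assumption that there are $\Lambda\ge1$ and constant diagonal matrices $\alpha_T^\circ,\beta_T^\circ$ with
\begin{equation}\label{eq:Lambda}
\alpha_T^\circ\le\hat\alpha_T\le\Lambda\alpha_T^\circ,\qquad\beta_T^\circ\le\hat\beta_T\le\Lambda\beta_T^\circ\qquad\forall\,T\in\cT_0 .
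\end{equation}
For scalar coefficients that are constant on each $T$, the number $\Lambda$ depends only on the shapes of the elements of $\cT_0$. Let $B$ be one cycle, with zero initial guess, for the form with coefficients $\alpha_T^\circ,\beta_T^\circ$.

We may also replace $N_h$ by the N\'ed\'elec space of the first kind of degree $p$ on $\cT_h$. In this case $B$ is formed on the mesh obtained by inserting the Gauss--Lobatto points of degree $p$ into every interval. The two spaces are identified through their tangential integrals over the edges of that mesh.

\begin{cor}\label{cor:general}
Under {\rm(A1)} and \eqref{eq:Lambda}, the system preconditioned by $B$ has condition number at most $\Lambda K_\dag^\chi$ for the lowest order element. For elements of any degree $p$ it is at most $C\Lambda K_\dag^\chi$, with an absolute constant $C$.
\end{cor}

\begin{proof}
The first bound follows from Theorem~\ref{thm:main} and \eqref{eq:Lambda}. For the second we use the following known equivalence \cite[Proposition 2 and Corollary 1]{PKD}. If $u$ is a polynomial of degree $p$ on an interval and $\tilde u$ is its piecewise linear interpolant at the Gauss--Lobatto points, then
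\[
C^{-1}\|u\|\le\|\tilde u\|\le C\|u\|,\qquad C^{-1}\|u'\|\le\|\tilde u'\|\le C\|u'\|,
\]
uniformly in $p$. The identification of the two N\'ed\'elec spaces acts on each of the six components $D_\nu\bv$ as a tensor product of the maps $u\mapsto\tilde u$ and $u'\mapsto\tilde u'$. It therefore changes each $\|D_\nu\bv\|$, and hence the diagonal form, by a bounded factor.
\end{proof}

The Gauss--Lobatto points reduce $h_*$ by a factor $O(p^2)$ \cite{BCD}. So the cost estimate of Theorem~\ref{thm:cost} applies to $B$ with $\ell\le C\log(2p/h_*)$.

\subsection{Standard coarse meshes}
We take the mesh hierarchy of the experiments in \cite{Oh1,Oh2}. Thus $\Omega=(-1,1)^3$, $\Gamma_D=\partial\Omega$, and $\cT_0$ consists of eight unit cubes. Uniform refinement gives spaces $N_0\subset\dots\subset N_L$ with mesh sizes $h_k=2^{-k}$, and we put $h=h_L$. Let
\begin{equation}\label{eq:coef}
(\alpha,\beta)=(1,h^2)\ \text{ for }x_3<0,\qquad(\alpha,\beta)=(h^2,1)\ \text{ for }x_3>0 .
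\end{equation}

We consider smoothers $T_k=\eta\sum_iP_{k,i}$ with $0<\eta\le1$ and $T_k\le I$. Here $P_{k,i}$ is the $a$-orthogonal projection onto a subspace of $N_k$ supported in the patch of elements of level $k-1$ around one vertex, and each patch is used a bounded number of times. Both smoothers of \cite{Oh1} have this form. With $T_0$ the projection onto $N_0$, the symmetric V--cycle with $m$ smoothing steps has the error operator $G^*G$, where
\[
G=(I-T_0)(I-T_1)^m\cdots(I-T_L)^m .
\]

\begin{prop}\label{prop:fail}
For the coefficients \eqref{eq:coef} and all sufficiently small $h$, we have $\|G^*G\|_a\ge1-Cm^3h$, with $C$ independent of $h$ and $m$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the interface $x_3=0$ and fix $0\ne\psi\in C_0^\infty(\Gamma)$. Writing $\bz_\tau$ for the tangential trace on $\Gamma$, define $\be\in N_L$ by
\[
a(\be,\bz)=f(\bz):=\int_\Gamma\nabla_\Gamma\psi\cdot\bz_\tau\qquad\forall\,\bz\in N_L .
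\]
Let $\psi_h$ be the bilinear interpolant of $\psi$, and consider the field $\bz\in N_L$ given by
\[
\bz=\nabla\bigl((1+x_3)\psi_h\bigr)\ \text{ for }x_3<0,\qquad
\bz=(1-x_3/h)_+\,(\nabla_\Gamma\psi_h,0)\ \text{ for }x_3>0 .
\]
It satisfies $\|\bz\|_a^2\le Ch$, while $f(\bz)\to\|\nabla_\Gamma\psi\|^2$ as $h\to0$. Hence $\|\be\|_a^2\ge1/(Ch)$.

Next let $\bz\in N_k$ be supported in a patch that meets $\Gamma$ in a rectangle $R$. Fix $x_0\in R$. The constant vector $\nabla_\Gamma\psi(x_0)$ is the rotated gradient of a linear function that is $O(h_k)$ on $R$, and $\nabla_\Gamma\psi-\nabla_\Gamma\psi(x_0)=O(h_k)$ on $R$. Integrating the constant part by parts, we get
\[
|f(\bz)|\le Ch_k^2\bigl(\|\bz_\tau\|_{L^2(R)}+\|(\CURL\bz)_3\|_{L^2(R)}\bigr)\le Ch_k^{3/2}\|\bz\|_a .
\]
The last step uses the inverse trace inequality, from the side $x_3>0$ for the first term and from the side $x_3<0$ for the second. Only $O(h_k^{-2})$ patches meet $\Gamma$. Therefore
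\[
\|T_k\be\|_a^2\le a(T_k\be,\be)\le Ch_k .
\]
This also holds for $k=0$, since $|f(\bz)|\le C\|\bz\|_a$ on $N_0$.

Apply the factors of $G$ to $\be$ one at a time, and let $\be'$ be the current vector. We have
\[
\|(I-T_k)\be'-\be\|_a\le\|\be'-\be\|_a+\|T_k\be\|_a .
\]
Summing a geometric series shows that $\|\be'-\be\|_a\le Cmh_k^{1/2}$ while level $k$ is being processed. Each factor of level $k$ thus lowers the squared norm by at most $2a(T_k\be',\be')\le Cm^2h_k$. In total, $\|G\be\|_a^2\ge\|\be\|_a^2-Cm^3$. Dividing by $\|\be\|_a^2$ proves the claim.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Nonconvex domains and arbitrary jumps in both coefficients are no obstacle to a uniformly convergent V--cycle in $\HCurl$, provided that the coarse meshes stay graded toward the interfaces. The same cycle is insensitive to anisotropy aligned with the mesh and to the choice of the one-dimensional partitions.

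The results have limits. The jumps must be resolved by $\cT_0$, and anisotropy that is not aligned with the mesh enters through $\Lambda$. The constant $K_\dag$ produced by our proof is large, and we report no computations. The convergence rate does not depend on $\cT_0$, but the cost of the direct solves does. Finally, if the fine mesh is itself geometrically graded toward all interfaces, then $\ell$ is comparable to $n$ and the direct solves dominate the cost. A method of linear cost for that case would need a further idea.

\end{document}
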